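# Optimal Nearly Fair Algorithms for Infinite and Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of meritocratic fairness in linear bandits. Joseph, Kearns, Morgenstern, Neel and Roth showed that an algorithm that never favors a worse option over a better one can be forced into linear regret on a convex choice set. We show that this barrier, and the earlier cubic barrier for $k$ arms, both disappear when selection probabilities are compared up to a factor $e^{\epsilon}$. The relaxed constraint still protects every individual in every round. We determine its minimax regret, up to logarithmic factors, in all parameters. For $1/k\le\epsilon\le1$, it is $\sqrt{kT}/\epsilon$ for $k$ arms and $\sqrt{dkT/\epsilon}$ for changing pools of $k$ individuals in $\mathbb R^d$. It is $d^2\sqrt T/\epsilon$ for a fixed convex choice set and $d^{5/2}\sqrt T/\epsilon$ for changing ones, with no gap or curvature assumption.

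## 1 Introduction

A lender or an employer learns only about the applicants it accepts. It therefore has a reason to experiment, and its experiments can favor weaker applicants over stronger ones. Joseph et al. [2016a] proposed to forbid this: in each round, an applicant who is at least as qualified as another must be at least as likely to be chosen. They found that the requirement is expensive. With $k$ arms, nontrivial learning takes order $k^3$ rounds instead of $k$.

Joseph et al. [2016b] extended the requirement to linear bandits with arbitrary pools of applicants. Their regret bound for pools of size $k$ is $\tilde O(dk\sqrt T)$. In search of guarantees for very large pools they turned to infinite choice sets, where they met a stronger obstacle. On a square, fair regret is at least of order $1/\Delta_{\rm gap}$, where $\Delta_{\rm gap}$ separates the rewards of the two best vertices. On a circle it is always linear.

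These results call for a weaker constraint. Those authors also explain why one is hard to choose: if a small fraction of decisions is excused, the excused decisions may all fall on one small population. Can an algorithm learn quickly from a large pool while making a meaningful promise to everyone in it?

We show that it can. Our constraint, defined in Section 2, excuses no round and no individual, but it allows a bounded disparity:

$$x\text{ is at least as qualified as }y\quad\Longrightarrow\quad \text{chance}(x)\ \ge\ e^{-\epsilon}\,\text{chance}(y).$$

Sections 3 and 4 give algorithms for finite and convex pools. Sections 5 and 6 give matching lower bounds. Figure 1 collects the results.

| Pools | No constraint | Exact fairness (earlier work) | Slack $e^{\epsilon}$ (this paper) |
|---|---|---|---|
| $k$ unrelated arms | $\Theta(\sqrt{kT})$ | $\tilde O(\sqrt{k^3T})$ | $\tilde\Theta(H\sqrt{kT})$ |
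| $k$ points, fixed | $\tilde O(\sqrt{dT})$ | $\tilde O(dk\sqrt T)$ | $\tilde\Theta(\sqrt{\min(d,H)\,kHT})$ |
| $k$ points, changing | $\tilde\Theta(\sqrt{dT})$ | $\tilde O(dk\sqrt T)$ | $\tilde\Theta(\sqrt{dkHT})$ |
| Convex, fixed | $\tilde\Theta(d\sqrt T)$ | $\Omega(T)$ | $\tilde\Theta(d^2\sqrt T/\epsilon)$ |
| Convex, changing | $\tilde\Theta(d\sqrt T)$ | $\Omega(T)$ | $\tilde\Theta(d^{5/2}\sqrt T/\epsilon)$ |

*Figure 1. Worst-case regret for $\epsilon\le1$, with $H=\min(k,1/\epsilon)$. All rates are capped at $T$. Our lower bound in the third row assumes $T\ge kd^2$.*

For constant $\epsilon$, fairness among $k$ arms thus costs only logarithmic factors. On every convex set, taking $\epsilon=T^{-1/4}$ makes both the average regret and the slack tend to zero. For a fixed convex set our bounds hold for all $\epsilon\le d$, so they describe the whole trade-off, from linear regret at $\epsilon\approx d^2/\sqrt T$ to the unconstrained rate at $\epsilon\approx d$.

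One idea underlies both algorithms. Exact fairness forces equal treatment along any chain of individuals whose confidence intervals overlap. With slack, the selection probability may fall by a factor $e^{\epsilon}$ at each link. In a finite pool, this makes all but about $1/\epsilon$ links irrelevant. In a convex pool, the decay must outrun the growth of volume away from the optimum, which takes about $d/\epsilon$ links.

### 1.1 Related Work and Discussion of the Definition

The closest work is Joseph et al. [2016a,b], from which we take the model and the idea of chaining. Two additive relaxations of their definition are known. Joseph et al. [2016b] allow a small total variation distance from a fair distribution, in order to sample efficiently. Jabbari et al. [2017] allow an additive difference between two selection probabilities, and show that reinforcement learning remains exponentially hard. Both relaxations allow a qualified member of a large pool to have probability zero while weaker members have a chance. Our definition rules this out and implies both. Jabbari et al. also consider exempting pairs of nearly equal quality, whereas we constrain all pairs.

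Liu et al. [2017] and Wang et al. [2021] aim at prescribed merit-based lotteries and measure the cumulative deviation from them. Our benchmark remains the best action. Zhang and Wang [2026] obtain tight rates for exact fairness with a fixed number of arms, stochastic contexts and a margin condition. We make no distributional assumption on the pools. To our knowledge, the regret of multiplicatively relaxed meritocracy has not previously been determined in any setting of Figure 1.

Multiplicative comparisons are familiar from differential privacy, from individual fairness [Dwork et al., 2012], and from the four-fifths rule [Feldman et al., 2015]. Several of our tools are also borrowed. Splitting data into independent layers is due to Auer [2002]; see also Chu et al. [2011]. Our finite weights resemble the exponential mechanism [McSherry and Talwar, 2007] with a path-length score [Asi and Duchi, 2020]. Weights that decay polynomially in the estimated gap go back to Abe and Long [1999]. Our lower bounds use the posterior argument of Joseph et al. [2016a], the zigzag paths of Joseph et al. [2016b], and a volume comparison in the spirit of Hardt and Talwar [2010].

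Like exact meritocracy, our definition assumes that the linear model describes quality correctly. It does not repair biased data. We treat one selection per round, and we leave open both multiple selections and the running time of the convex algorithm.

## 2 Model

Let $d,T\ge2$. An unknown $\beta\in\mathbb R^d$ with $\|\beta\|_2\le1$ defines the quality $\mu(x)=\langle\beta,x\rangle$. Pools $C_1,\dots,C_T$ in the unit ball are chosen in advance and revealed one at a time. The pool is *fixed* if all the $C_t$ are equal, and *changing* in general.

A *finite* pool is a list of at most $k$ vectors, with repeats allowed, and carries counting measure. A *convex* pool is a compact convex set and carries Lebesgue measure on its affine hull.

In round $t$ the algorithm uses its history to choose a probability density $f_t$ on $C_t$. It draws $x_t\sim f_t$ and observes $y_t=\mu(x_t)+\eta_t$. Given the past and $x_t$, the noise has a centered $1$-sub-Gaussian law that depends only on $t$ and $x_t$.

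**Regret.** Let $\Delta_t(x)=\max_{C_t}\mu-\mu(x)$, and let $R(T)=\mathbb E\sum_t\Delta_t(x_t)$. We call $\mathbb E_f\Delta_t$ the regret of the density $f$, and we drop $t$ when it is clear. The letters $c,C$ denote positive absolute constants. Tildes hide powers of $\log(dkT/\delta)$.

**Fairness.**

**Definition 1.** A density $f$ is *$\epsilon$-fair* for $\beta$ if $f(x)\ge e^{-\epsilon}f(y)$ whenever $\mu(x)\ge\mu(y)$. An algorithm is *$(\epsilon,\delta)$-fair* if, for every $\beta$ and every sequence of pools, with probability at least $1-\delta$ all of $f_1,\dots,f_T$ are $\epsilon$-fair for $\beta$.

At $\epsilon=0$ this is weakly meritocratic fairness. The next statement says what remains of that guarantee when $\epsilon>0$. A *population* is any probability distribution on the pool.

**Proposition 1.** A density $f$ is $\epsilon$-fair if and only if $\mathbb E_Pf\ge e^{-\epsilon}\mathbb E_Qf$ for all populations $P,Q$ such that quality under $P$ stochastically dominates quality under $Q$. Every $\epsilon$-fair density is within total variation distance $\epsilon$ of a $0$-fair density.

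With $\epsilon=\ln(5/4)$, every population, however small, is therefore selected at no less than four fifths of the rate of any population that it dominates in quality.

**Remark 1.** Joseph et al. [2016b] also allow a density to be mixed with point masses on optimal actions. Our algorithms do not need this freedom, and our lower bounds hold even when it is granted.

## 3 Finite Action Spaces: Softened Chains

Both of our algorithms follow one template. Let $L=\lceil\log_2T\rceil$ and $s_\ell=2^{1-\ell}$. Past rounds are divided among layers $\Psi_0,\dots,\Psi_L$, and each layer has its own ridge estimate:

$$V_\ell=I+\sum_{t\in\Psi_\ell}x_tx_t^\top,\qquad \hat\beta_\ell=V_\ell^{-1}\sum_{t\in\Psi_\ell}x_ty_t .$$

A round begins in layer $0$ with the uniform density $f^0$. In layer $\ell$ the algorithm computes an uncertainty score $W(f^\ell,V_\ell)$. If $\ell<L$ and the score is at most $s_\ell$, it uses $\hat\beta_\ell$ to refine $f^\ell$ into $f^{\ell+1}$ and moves to the next layer. Otherwise it plays $f^\ell$ and stores the round in $\Psi_\ell$. The confidence parameter is $\alpha=C\sqrt{\log(2kT/\delta)}$, with $k=1$ for convex pools.

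For finite pools we call the algorithm SoftChain. Write $f=f^\ell$, $\hat\mu(x)=\langle\hat\beta_\ell,x\rangle$ and $w(x)=\alpha\|x\|_{V_\ell^{-1}}$. Define

$$x\succeq y\quad\iff\quad \hat\mu(x)+w(x)\ge\hat\mu(y)-w(y)\ \text{ and }\ f(x)\ge f(y)/e .$$

This says that neither the current layer nor the earlier ones have shown $x$ to be worse than $y$. Call $x$ a *leader* if $x\succeq y$ for all $y$. The *depth* $h(x)$ is the least $j$ for which there is a chain $x=z_j\succeq\dots\succeq z_0$ ending at a leader. The refinement is

$$f^{\ell+1}(x)\ \propto\ f(x)\,\theta(x),\qquad \theta(x)=e^{-\epsilon h(x)/L},$$

with $\theta(x)=0$ if no such chain exists. If all the weights vanish, we keep $f$. The score $W$ is $\sqrt k$ times the sum of the $M$ largest values of $w(x)\sqrt{f(x)}$, where

$$M=\min\{k,\ \lceil(L/\epsilon)\ln(ekT)\rceil+2\}=\tilde O(H),\qquad H=\min(k,1/\epsilon).$$

**Theorem 1.** For $0\le\epsilon\le1$, SoftChain is $(\epsilon,\delta)$-fair and has regret $\tilde O(\sqrt{dkHT})$. On a fixed pool its regret is also $\tilde O(H\sqrt{kT})$. The latter bound holds as well for $k$ unrelated arms with means in $[-1,1]$.

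For constant $\epsilon$, the $k$-armed bound becomes nontrivial after $\tilde O(k)$ rounds, compared with the $\Omega(k^3)$ rounds that exact fairness needs. Each round takes polynomial time.

The difficulty in the proof is that rarely selected individuals keep wide confidence intervals, and one wide interval can link the whole pool. The second condition in the definition of $\succeq$ prevents this. It lets us bound the regret of $x$ using only individuals who are selected about as often as $x$ or more often. Full proofs of all results are in the Appendix.

## 4 Nearly Fair Algorithms for Convex Action Sets

For convex pools we use a density that is flat on a cap around the estimated optimum and decays polynomially outside it. For a set $K$, a vector $\xi$ and a standard Gaussian vector $g$, write

$$\operatorname{osc}_K(\xi)=\sup_{x,y\in K}\langle\xi,x-y\rangle,\qquad \omega(K,V)=\mathbb E\operatorname{osc}_K(V^{-1/2}g).$$

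The algorithm SoftCap follows the template of Section 3, starting with the cap $K_0=C_t$. In layer $\ell$, let $\hat\Delta(x)=\max_{y\in C_t}\langle\hat\beta_\ell,y-x\rangle$. The refinement and its cap are

$$f^{\ell+1}(x)\ \propto\ \max\{s_{\ell+1},\hat\Delta(x)\}^{-(2d+1)},\qquad K_{\ell+1}=\{x\in C_t:\hat\Delta(x)\le s_{\ell+1}\}.$$

The score is $W(f^\ell,V_\ell)=4\alpha\,\omega(K_\ell,V_\ell)/\kappa$, where $\kappa=\epsilon/(6d+3)$.

**Theorem 2.** For $0<\epsilon\le d$, SoftCap is $(\epsilon,\delta)$-fair. On every fixed convex pool,

$$R(T)=O\!\left(\frac{d^2\log^2(2d)\sqrt{T\log(T/\delta)}}{\epsilon}\right).$$

On every sequence of convex pools, $R(T)=O\big(d^{5/2}\sqrt T\log(T/\delta)/\epsilon\big)$. The second bound also holds on the unit circle with arc length as the reference measure.

The theorem covers both hard instances of Joseph et al. [2016b], the (rescaled) square and the circle. By Proposition 1, it also gives gap-free $\sqrt T$ regret under their own definition of approximate fairness.

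Fairness must hold even between poor options that the algorithm has almost stopped sampling. Convexity turns small *absolute* error on the cap into small *relative* error in the gap everywhere else, and a power law needs only relative accuracy. The exponent $2d+1$ keeps half of the probability on the cap. For a fixed pool, the optimal power of $d$ comes from the mean-width estimate of E. Milman [2015].

## 5 Lower Bounds for Finite Action Spaces

Both rates in Theorem 1 are optimal up to logarithmic factors. In this section and the next, the noise is standard Gaussian and $\delta\le1/16$.

**Theorem 3.** Let $k\ge3$ and $0\le\epsilon\le1$. There is a fixed pool of size $k$ on which every $(\epsilon,\delta)$-fair algorithm has, for some $\beta$,

$$R(T)\ge\frac{c}{\log(2d)}\min\Big\{T,\ \sqrt{\min(d,H)\,kHT}\Big\}.$$

If $T\ge kd^2$, there is a sequence of such pools for which the bound holds with $\min(d,H)$ replaced by $d$.

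A $k$-armed algorithm can be run on the fixed pool by ignoring the features. Taking $d=k$ therefore gives the first row of Figure 1.

The hard pool is a ladder of about $H$ individuals standing above a crowd. While adjacent rungs might be tied, the probability can fall by only a constant factor from the top of the ladder to the crowd. The crowd then receives constant probability, which causes regret. Each rung receives probability $O(1/k)$, which makes the ties slow to resolve.

## 6 Convex Action Sets: The Trade-off Is Tight

**Theorem 4.** (a) There is a convex body in $\mathbb R^d$ on which, for $0\le\epsilon\le d$, every $(\epsilon,\delta)$-fair algorithm has, for some $\beta$,
$$R(T)\ge c\min\{T,\ d^2\sqrt T/\epsilon\}.$$
(b) There is a sequence of convex pools on which, for $0\le\epsilon\le1$, every $(\epsilon,\delta)$-fair algorithm has, for some $\beta$,
$$R(T)\ge \frac{c}{\log(2d)}\min\{T,\ d^{5/2}\sqrt T/\epsilon\}.$$

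Part (a) also constrains algorithms designed without fairness in mind. Suppose that an algorithm has regret at most $Bd\sqrt T$ on this body for all $\beta$, where $B\ge1$ and $T\ge CB^2d^2$. Then it is not $(cd/B,1/16)$-fair. Approaching the unconstrained rate thus forces disparities that are exponential in $d/B$.

Each hard pool is the product of a cone, along which quality is known, and a set along which it is uncertain. Zigzag paths through the second factor limit how fast a fair density can decay along the cone. The cone's volume then carries most of the probability away from its apex. In part (b), the uncertain direction changes over time and points toward the tip of a second cone, which a fair algorithm rarely visits.

## 7 Appendix

### 7.1 Standard Tools

A random vector $\zeta$ is *$1$-sub-Gaussian* if $\mathbb Ee^{\langle u,\zeta\rangle}\le e^{\|u\|^2/2}$ for all $u$. We use the following known facts.

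**(F1)** If $\zeta$ is $1$-sub-Gaussian and $A$ is bounded, then with probability at least $1-2e^{-u^2}$,
$$\operatorname{osc}_A(\zeta)\le C\big(\mathbb E\operatorname{osc}_A(g)+u\operatorname{diam}A\big).$$
This is Talagrand's comparison inequality [Vershynin, 2018, Theorems 8.5.5 and 8.6.1].

**(F2)** Let $z$ be uniform on a convex body $Z\subset\mathbb R^n$, with mean zero and identity covariance. Then $\|z\|\le n+1$ [Kannan et al., 1995]. Moreover, by Milman [2015, Theorem 1.2 and (1.3), with $p=n$],
$$\mathbb E_g\big(\mathbb E_z|\langle g,z\rangle|^n\big)^{1/n}\le Cn\log^2(1+n).$$

**(F3)** Let $X_i$ be independent $n\times n$ matrices with $0\preceq X_i\preceq bI$ and $\sum_i\mathbb EX_i\succeq aI$. Then $\sum_iX_i\succeq(a/2)I$ with probability at least $1-ne^{-a/(8b)}$ [Tropp, 2015, Theorem 5.1.1].

**(F4)** For $x_1,\dots,x_n$ in the unit ball and $U_i=I+\sum_{j<i}x_jx_j^\top$, we have $\sum_i\|x_i\|^2_{U_i^{-1}}\le2d\log(1+n)$ [Abbasi-Yadkori et al., 2011, Lemma 11].

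We also use that $\mathbb E\operatorname{osc}_A(\xi)$, for a centered Gaussian $\xi$, is nondecreasing in the covariance of $\xi$. This follows by adding an independent Gaussian and applying Jensen's inequality.

### 7.2 Proofs from Section 2

*Proof of Proposition 1.* Let $f$ be $\epsilon$-fair and put $\bar f(x)=\sup\{f(y):\mu(y)\le\mu(x)\}$. This is a nondecreasing function of quality, and $f\le\bar f\le e^\epsilon f$. Hence
$$e^{\epsilon}\mathbb E_Pf\ge\mathbb E_P\bar f\ge\mathbb E_Q\bar f\ge\mathbb E_Qf.$$
For the converse, take $P$ and $Q$ to be point masses. Finally, $\bar f/\int\bar f$ is $0$-fair and is at least $e^{-\epsilon}f$, so its distance from $f$ is at most $1-e^{-\epsilon}$. ∎

### 7.3 Proofs from Section 3

We first analyze the template. All layers start empty, and round $t$ runs as follows.

1. Set $\ell=0$, and let $f^0$ be uniform on $C_t$.
2. While $\ell<L$ and $W(f^\ell,V_\ell)\le s_\ell$, compute $f^{\ell+1}$ and increase $\ell$ by one.
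3. Play $x_t\sim f^\ell$, observe $y_t$, and add $t$ to $\Psi_\ell$.

**Lemma 1.** There is an event $\mathcal E$ of probability at least $1-\delta/T$ on which the following holds in every round, for every layer $\ell<L$ that the round reaches.

- For SoftChain, $|\langle\hat\beta_\ell-\beta,x\rangle|\le\alpha\|x\|_{V_\ell^{-1}}$ for all $x\in C_t$.
- For SoftCap, $\operatorname{osc}_{K_\ell}(\hat\beta_\ell-\beta)\le\alpha\,\omega(K_\ell,V_\ell)$.

*Proof.* Give each pair (round, layer) independent seeds for its action and its noise. A round uses the seeds of the layer in which it stops. Fix $t$ and $\ell$, and condition on all action seeds and on the noise seeds of layers below $\ell$.

The decision to stop in layer $\ell$ never uses rewards from layer $\ell$ or above. By induction over rounds, the conditioning therefore determines which rounds reach layer $\ell$, their densities $f^\ell$ and caps, and the rounds and actions stored in $\Psi_\ell$. The noises stored in $\Psi_\ell$ remain independent and $1$-sub-Gaussian.

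Write $V=V_\ell$. Then
$$\hat\beta_\ell-\beta=V^{-1/2}(\zeta-V^{-1/2}\beta),\qquad \zeta=V^{-1/2}\sum_{r\in\Psi_\ell}x_r\eta_r .$$
The vector $\zeta$ is $1$-sub-Gaussian because $\sum_r x_rx_r^\top\preceq V$. Also $\|V^{-1/2}\beta\|\le1$.

Let $K$ be a set determined by the conditioning, and put $A=V^{-1/2}K$. Considering one pair of points at a time shows that $\operatorname{diam}A\le\sqrt{\pi/2}\,\omega(K,V)$. So (F1) gives $\operatorname{osc}_K(\hat\beta_\ell-\beta)\le C(1+u)\,\omega(K,V)$ with probability at least $1-2e^{-u^2}$. Take $K=K_\ell$ or $K=\{0,x\}$, set $u^2=\ln(2kT^3/\delta)$, and apply a union bound over at most $kT^2$ events. ∎

**Lemma 2.** Suppose that on $\mathcal E$ every computed density $f^\ell$ has regret at most $Cs_\ell$. Below, $f$ ranges over the densities that the algorithm can produce, and $A\ge2$.

(a) If $W(f,V)^2\le A^2\,\mathbb E_f\|x\|^2_{V^{-1}}$ always holds, then $R(T)=O(A\sqrt{dT\log T})$.

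(b) Let the pool be fixed and let $W$ be nonincreasing in $V$. Suppose that for each $s\in(0,2]$, a sample of $n=\lceil A^2/s^2\rceil$ independent draws from $f$ satisfies $W(f,I+\sum_ix_ix_i^\top)\le s$ with probability at least $1/2$. Then $R(T)=O(A\sqrt T)$.

*Proof.* The complement of $\mathcal E$ and the last layer contribute $O(1)$ regret. If the final layers satisfy $\mathbb E|\Psi_\ell|\le B^2/s_\ell^2$ for all $\ell<L$, then summing two geometric series gives
$$R(T)\le C\sum_{\ell<L}\min\{s_\ell T,\ B^2/s_\ell\}+O(1)=O(B\sqrt T+1).$$

In case (a), a round that stops in layer $\ell<L$ has $\mathbb E[\|x_t\|^2_{V_\ell^{-1}}\mid\text{past}]>s_\ell^2/A^2$. By (F4), we may take $B^2=2A^2d\log(1+T)$.

In case (b), a round that passes layers $0,\dots,\ell-1$ leaves their data unchanged. Every later round then passes them too and computes the same $f^\ell$. So layer $\ell$ receives independent draws from one density until its test succeeds, and receives nothing afterwards. Each block of $n$ draws suffices by itself with probability at least $1/2$. Hence $\mathbb E|\Psi_\ell|\le2n\le4A^2/s_\ell^2$. ∎

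The next lemma is the main step for finite pools.

**Lemma 3.** On $\mathcal E$, every density $f^\ell$ computed by SoftChain is $(\ell\epsilon/L)$-fair and has regret at most $Cs_\ell$.

*Proof.* Both claims hold for $\ell=0$. Assume that they hold for $f=f^\ell$ and that $W(f,V_\ell)\le s_\ell$. Write $f'=f^{\ell+1}$. Note that $f$ is $1$-fair.

*Fairness.* If $\mu(x)\ge\mu(y)$, then $x\succeq y$ by Lemma 1 and the fairness of $f$. Hence $h(x)\le h(y)+1$ and $\theta(x)\ge e^{-\epsilon/L}\theta(y)$. An optimal individual $x^*$ is a leader and has $f(x^*)\ge1/(ek)$. So the normalizing constant $\mathbb E_f\theta$ is at least $1/(ek)$, and $f'$ is $((\ell+1)\epsilon/L)$-fair.

*Long chains.* Every leader $z$ satisfies $z\succeq x^*$. So each $x$ of finite depth has a chain
$$x=z_j\succeq\dots\succeq z_0=x^*$$
of at most $\min\{k,h(x)+2\}$ distinct individuals. Call $x$ *shallow* if it has such a chain with at most $M$ members. Every other $x$ has $\theta(x)\le1/(ekT)$, so these individuals together have $f'$-probability at most $1/T$.

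*Short chains.* Let $x$ be shallow, with $f(x)>0$ and $\Delta(x)>0$. Let $i\ge1$ be the first index on its chain with $\mu(z_i)\le\mu(x)$. For $r<i$, the fairness of $f$ gives $f(z_r)\ge f(x)/e$. The relation $z_i\succeq z_{i-1}$ then gives $f(z_i)\ge f(x)/e^2$. Each link satisfies $\mu(z_{r-1})-\mu(z_r)\le2w(z_{r-1})+2w(z_r)$. Therefore
$$\Delta(x)\le4\sum_{r\le i}w(z_r)\le\frac{4e}{\sqrt{f(x)}}\sum_{r\le i}w(z_r)\sqrt{f(z_r)}\le\frac{4e\,s_\ell}{\sqrt{k f(x)}}.\tag{1}$$

*Averaging.* Let $\psi=f^{-1/2}$ on the support of $f$. If $\mu(y)\ge\mu(x)$, then $\theta(x)\le e\,\theta(y)$. Otherwise $\psi(x)\le e\,\psi(y)$. In both cases,
$$\theta(x)\psi(x)\le e\,[\theta(y)\psi(x)+\theta(x)\psi(y)].$$
Average over independent $x,y\sim f$ and divide by $\mathbb E_f\theta$ to obtain
$$\mathbb E_{f'}\psi\le2e\,\mathbb E_f\psi=2e\sum_x\sqrt{f(x)}\le2e\sqrt k .$$
With (1), this bounds the regret of $f'$ by $8e^2s_\ell+2/T\le Cs_{\ell+1}$. ∎

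*Proof of Theorem 1.* Fairness follows from Lemmas 1 and 3. By Cauchy–Schwarz, $W(f,V)^2\le kM\alpha^2\,\mathbb E_f\|x\|^2_{V^{-1}}$. Lemma 2(a) gives $R(T)=O(\alpha\sqrt{dkMT\log T})$.

For a fixed pool, let $n_x$ count the occurrences of $x$ in $n$ draws from $f$. The resulting matrix $V$ satisfies $\|x\|^2_{V^{-1}}\le1/(1+n_x)$. With probability at least $1/2$,
$$1+n_x\ge\frac{nf(x)}{8\ln(2k)}\quad\text{for all }x.$$
Indeed, this is trivial if $nf(x)\le8\ln(2k)$, and otherwise a Chernoff bound gives $\mathbb P(n_x<nf(x)/2)\le1/(2k)$. On this event, $W\le\alpha M\sqrt{8k\ln(2k)/n}$. Lemma 2(b) gives $R(T)=O(\alpha M\sqrt{kT\log(2k)})$.

For unrelated arms, take the pool $\{e_1,\dots,e_k\}$ and $\beta\in[-1,1]^k$. We used $\|\beta\|_2\le1$ only to ensure $\Delta\le2$ and to bound the ridge bias in Lemma 1. The first still holds. The bias at $e_i$ is $|\beta_i|/V_{ii}\le\|e_i\|_{V^{-1}}$, which suffices. ∎

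### 7.4 Proofs from Section 4

We bound in turn the tail of the density, the error of the estimated gaps, and the Gaussian width of a cap. Pools consisting of a single point are trivial and are ignored.

**Lemma 4.** Let $\hat\Delta$ be the gap function of any linear objective on a convex pool. Let $G=\max\{1,\hat\Delta/s\}$, $K=\{G=1\}$ and $f\propto G^{-(2d+1)}$. Then $f$ gives $K$ probability at least $1/2$, and $\mathbb E_fG\le2$.

*Proof.* For $r\ge1$, shrinking by a factor $r$ toward a zero of $\hat\Delta$ maps $\{G\le r\}$ into $K$. Hence $\operatorname{vol}\{G\le r\}\le r^d\operatorname{vol}K$. For $j\ge2d$,
$$\operatorname{vol}K\le\int G^{-j}=\int_1^\infty jr^{-j-1}\operatorname{vol}\{G\le r\}\,dr\le\frac{j}{j-d}\operatorname{vol}K\le2\operatorname{vol}K .$$
Apply this with $j=2d+1$ and $j=2d$. ∎

**Lemma 5.** On $\mathcal E$, every density $f^\ell$ computed by SoftCap is $\epsilon$-fair and has regret at most $4s_\ell$, and $K_\ell\supseteq\{\Delta\le s_\ell/2\}$.

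*Proof.* The claims hold for $\ell=0$. Assume that they hold for $\ell$ and that the test in layer $\ell$ succeeds. Put $s=s_{\ell+1}$ and $\xi=\hat\beta_\ell-\beta$. The test and Lemma 1 give $\operatorname{osc}_{K_\ell}(\xi)\le\kappa s/2$.

Let $x^*$ be optimal, and write $F(x)=\max\{s,\Delta(x)\}$. Both $x^*$ and $x^*+\frac{s}{F(x)}(x-x^*)$ have gap at most $s$, so both lie in $K_\ell$. Therefore
$$|\langle\xi,x-x^*\rangle|\le\kappa F(x)/2\quad\text{for all }x\in C_t .$$
Since $\kappa\le1/6$, it follows that $0\le\hat\Delta(x^*)\le\sup_x[\kappa F(x)/2-\Delta(x)]\le\kappa s/2$. The identity $\hat\Delta(x)=\hat\Delta(x^*)+\Delta(x)-\langle\xi,x-x^*\rangle$ now gives
$$|\hat\Delta(x)-\Delta(x)|\le\kappa F(x).\tag{2}$$

If $\Delta(x)\le s/2$, then (2) gives $\hat\Delta(x)\le s$, which proves the containment. Inequality (2) also gives
$$(1-\kappa)F\le\max\{s,\hat\Delta\}\le(1+\kappa)F .$$
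So $\mu(x)\ge\mu(y)$ implies
$$\frac{f^{\ell+1}(x)}{f^{\ell+1}(y)}\ge\Big(\frac{1-\kappa}{1+\kappa}\Big)^{2d+1}\ge e^{-3\kappa(2d+1)}=e^{-\epsilon}.$$
Finally, $\Delta\le F\le2\max\{s,\hat\Delta\}$, so Lemma 4 bounds the regret by $4s$. ∎

**Lemma 6.** Suppose that $f$ is constant on a compact convex set $K$ of the same dimension as the pool and gives it probability at least $1/2$.

(a) For every $V\succ0$, $\ \omega(K,V)^2\le8(d+1)^2\,\mathbb E_f\|x\|^2_{V^{-1}}$.

(b) Let $V=I+\sum_{i\le n}x_ix_i^\top$ for $n\ge Cd^2\log(2d)$ independent draws from $f$. Then $\omega(K,V)\le Cd\log^2(2d)/\sqrt n$ with probability at least $1/2$.

*Proof.* Let $d'=\dim K$. Write $K=\bar x+SZ$, where $S$ is a $d\times d'$ matrix and the uniform law on $Z\subset\mathbb R^{d'}$ has mean zero and identity covariance.

(a) By (F2),
$$\operatorname{osc}_K(\xi)\le2(d+1)\|S^\top\xi\|.\tag{3}$$
Hence $\omega(K,V)^2\le4(d+1)^2\operatorname{tr}(V^{-1}SS^\top)$. The claim follows because $SS^\top\preceq2\,\mathbb E_fxx^\top$.

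(b) For a draw $x_i=\bar x+Sz_i$ in $K$, put $u_i=(1,z_i)$. For a draw outside $K$, put $u_i=0$. Then $\mathbb Eu_iu_i^\top\succeq I/2$ and $\|u_i\|^2\le1+(d+1)^2$. By (F3), $\sum_iu_iu_i^\top\succeq(n/4)I$ with probability at least $1/2$. On this event,
$$V\succeq[\bar x\ \ S]\Big(\sum_iu_iu_i^\top\Big)[\bar x\ \ S]^\top\succeq\frac n4SS^\top .$$
Thus $S^\top V^{-1}S\preceq(4/n)I$, and
$$\omega(K,V)=\mathbb E\operatorname{osc}_Z(S^\top V^{-1/2}g)\le\frac2{\sqrt n}\,\mathbb E\operatorname{osc}_Z(g'),$$
where $g'$ is standard Gaussian in $\mathbb R^{d'}$.

Let $z_0$ attain $b=\max_Z|\langle g',z\rangle|$. The set $z_0+(Z-z_0)/4$ occupies a $4^{-d'}$ fraction of $Z$, and on it $|\langle g',z\rangle|\ge b/2$. So
$$\operatorname{osc}_Z(g')\le2b\le16\big(\mathbb E_z|\langle g',z\rangle|^{d'}\big)^{1/d'}.$$
Milman's estimate in (F2) completes the proof. ∎

*Proof of Theorem 2.* Lemmas 1 and 5 give fairness and the hypothesis of Lemma 2. By Lemma 4, Lemma 6 applies to every computed density, whether or not $\mathcal E$ occurs. For changing pools, use Lemma 2(a) with $A=C\alpha d/\kappa$. For a fixed pool, use Lemma 2(b) with $A=C\alpha d\log^2(2d)/\kappa$. Here $n\ge A^2/4$ meets the sample-size condition of Lemma 6(b). Substituting $\kappa=\epsilon/(6d+3)$ gives both bounds.

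On the circle, the caps are arcs. The argument for changing pools used convexity in three places.

1. *Volume growth in Lemma 4.* The arc $\{\hat\Delta\le s\}$ has length $2\arccos(1-u)$, where $u=\min\{2,s/\|\hat\beta_\ell\|\}$. This lies between $2\sqrt{2u}$ and $\pi\sqrt{2u}$. So the volume bound holds with an extra factor of $2$.
2. *The intermediate point in Lemma 5.* It lies in the convex hull of the arc $\{\Delta\le s\}$, and hence in the convex hull of $K_\ell$. Taking a convex hull does not change the oscillation of a linear function.
3. *Inequality (3).* We need the oscillation of a linear function on an arc to be at most $C$ times its standard deviation. For $\varphi$ uniform on $[-b,b]$, the variables $\cos\varphi$ and $\sin\varphi$ are uncorrelated. For each of them, the ratio of oscillation to standard deviation is continuous in $b\in(0,\pi]$ and has a finite limit at $0$. The bound follows for all their linear combinations.

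Only absolute constants in the regret change. ∎

### 7.5 Proofs from Section 5

The following lemma is also used for Theorem 4(b). It shows that a fair algorithm must respect any constraint that an unresolved sign might impose.

**Lemma 7.** For $v\in\{\pm1\}^m$, let $\beta_v=\beta^0+a\sum_{i\le m}v_ie_i$ lie in the unit ball. Suppose that each point of each pool has at most one nonzero coordinate among $1,\dots,m$. In each round, designate some densities as *cautious*, and assume the following.

1. If $f$ is not cautious, there are $i$ and a sign $\sigma$ such that $f$ fails to be $\epsilon$-fair whenever $v_i=\sigma$.
2. For each $i\le m$, $\ \sum_t\sup_f\mathbb E_fx_i^2\le J$, where the supremum is over the cautious densities of round $t$.
3. Every cautious density has regret at least $\rho$ under every $\beta_v$.

Let $\lambda=\ln(16m)$ and $0<a\le\min\{1,J^{-1/2}\}/(4\lambda)$. Then every $(\epsilon,1/16)$-fair algorithm has $R(T)\ge\rho T/2$ for some $v$.

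*Proof.* Draw $v$ uniformly. Each observation involves at most one sign, so the posterior before round $t$ is a product distribution. The log odds of $v_i$ are
$$\Lambda_{t,i}=2a\sum_{r<t}x_{r,i}\big(y_r-\langle\beta^0,x_r\rangle\big).$$
Let $\tau$ be the first round whose density is not cautious, with $\tau=T+1$ if there is none.

Given $v$, an increment of $\Lambda_{\cdot,i}$ has the form $X=2a^2v_ix_i^2+2ax_i\eta$. Since $\lambda\ge1$ and $4\lambda^2a^2\le1/4$,
$$\mathbb E[e^{\pm\lambda X}\mid\text{past},v]\le\mathbb E_fe^{4\lambda^2a^2x_i^2}\le\exp\big(8\lambda^2a^2\,\mathbb E_fx_i^2\big).$$
Iterating over the rounds before $\tau$ and using condition 2 gives $\mathbb Ee^{\pm\lambda\Lambda_{\tau,i}}\le e^{1/2}$. Hence
$$\mathbb P\big(\max_i|\Lambda_{\tau,i}|>1\big)\le2me^{1/2-\lambda}<1/4 .$$

Now consider the event that $\tau\le T$ and $\max_i|\Lambda_{\tau,i}|\le1$. It is determined by the history before round $\tau$. On it, each value of each sign has posterior probability at least $1/(1+e)>1/4$. By condition 1, $f_\tau$ is then unfair with conditional probability at least $1/4$. The overall probability of unfairness is at most $1/16$, so this event has probability at most $1/4$.

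Thus $\mathbb P(\tau=T+1)\ge1/2$, and condition 3 gives the result. ∎

*Proof of Theorem 3.* Index the coordinates by $0,\dots,d-1$. Let $N=\lfloor\min(k/3,1/\epsilon)\rfloor$, so that $N\ge\max(1,H/6)$. Define
$$p_j=\frac{j}{2N}e_0\quad(0\le j\le N),\qquad q_j=\frac{2j-1}{4N}e_0+\frac12e_{i(j,t)}\quad(1\le j\le N).$$
The pool consists of the *ladder* $p_0,q_1,p_1,\dots,p_{N-1},q_N$ and a *crowd* of $k-2N\ge k/3$ copies of $p_N$.

For the fixed pool, take $m=\min(N,d-1)$ and $i(j,t)=1+(j\bmod m)$. For changing pools, take $m=d-1$ and $i(j,t)=1+(t\bmod m)$. In both cases, each index is used by at most $2TN/m$ pairs $(j,t)$. Set
$$J=\frac{12TN}{mk},\qquad a=\frac{\min\{1/N,\,J^{-1/2}\}}{4\lambda},\qquad \beta^0=-2Na\,e_0 .$$
Then $\|\beta_v\|^2=4N^2a^2+ma^2\le1$. To bound the second term, use $m\le N$ in the fixed case, and use $J\ge m$, which follows from $T\ge kd^2$, in the changing case.

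We have $\mu(p_j)=-aj$. The individual $q_j$ is tied with $p_{j-1}$ if $v_{i(j,t)}=1$, and with $p_j$ otherwise. Call $f$ cautious if
$$f(q_j)\ge e^{-\epsilon}f(p_{j-1})\quad\text{and}\quad f(p_j)\ge e^{-\epsilon}f(q_j)$$
for all $j$ and for every copy of $p_N$. Each inequality is required by one value of one sign, so condition 1 of Lemma 7 holds.

Let $f$ be cautious and give the crowd probability $P$. Since $N\epsilon\le1$, each member of the ladder has at most $e^2$ times the probability of each member of the crowd, and hence at most $3e^2P/k$. Each pair $(j,t)$ therefore contributes at most $3e^2/(4k)$ to the sum in condition 2, which verifies that condition.

Summing over the ladder gives $1-P\le2e^2P$, so $P\ge1/16$. Condition 3 thus holds with $\rho=aN/16$. Lemma 7 yields
$$R(T)\ge\frac{aNT}{32}\ge\frac c\lambda\min\{T,\sqrt{mkNT}\},$$
which gives both claims. ∎

### 7.6 Proofs from Section 6

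Both constructions use the cone $Q=\{z\in\mathbb R^D:\|(z_2,\dots,z_D)\|\le z_1\le1\}$, which is $[0,1]$ when $D=1$.

**Lemma 8.** Let $U$ be a convex body, and let $\phi$ be a linear function with $\max_U\phi-\min_U\phi\ge\gamma>0$. Let $\epsilon\le2D$. Suppose that a density $f$ on $Q\times U$ is $\epsilon$-fair for both quality functions $\mu_\pm(z,u)=-z_1\pm\phi(u)$. Then
$$\mathbb E_fz_1\ge c\min\{1,D\gamma/\epsilon\},$$
and the marginal density of $u$ is at most $e^{3\epsilon}$ times the uniform density on $U$.

*Proof.* Let $u_-$ minimize $\phi$ and let $u_+$ maximize it. Suppose that $z_1'\le z_1+\gamma$, and consider the path
$$(z,u),\quad(z,u_-),\quad(z',u_+),\quad(z',u').$$
Its three steps do not decrease $\mu_-$, $\mu_+$ and $\mu_-$, respectively. Hence
$$f(z',u')\ge e^{-3\epsilon}f(z,u).\tag{4}$$
Taking $z'=z$ proves the claim about the marginal.

Let $r=\min\{1,D\gamma/(3\epsilon)\}$. Iterating (4) shows that on $\{z_1\le r\}$ the values of $f$ differ by a factor of at most
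$$e^{3\epsilon\lceil r/\gamma\rceil}\le e^{D+3\epsilon}\le e^{7D}.$$
The subset $\{z_1\le e^{-8}r\}$ occupies an $e^{-8D}$ fraction of that region. Its probability is therefore at most $e^{-D}\le1/2$, and $\mathbb E_fz_1\ge e^{-8}r/2$. ∎

*Proof of Theorem 4(a).* Let $D=\lceil d/2\rceil$, $m=\lfloor d/2\rfloor$ and $U=[-m^{-1/2},m^{-1/2}]^m$. The pool is $\frac12(Q\times U)$, which lies in the unit ball. For $v\in\{\pm1\}^m$, let
$$\beta_v=(-\tfrac12e_1,\ av),\qquad a=\tfrac12\min\{\sqrt{m/T},\ m^{-1/2}\}.$$
Then $\|\beta_v\|\le1$. The point $\frac12(z,u)$ has quality $\frac14(-z_1+2a\langle v,u\rangle)$ and gap at least $z_1/4$.

We apply Assouad's argument. Flipping one sign changes every mean reward by at most $a/\sqrt m$. The two laws of the history therefore have relative entropy at most $Ta^2/(2m)\le1/8$, and by Pinsker's inequality their total variation distance is at most $1/4$. For uniform $v$, any estimator thus gets each sign wrong with probability at least $3/8$. It follows that the estimator gets at least $m/8$ signs wrong with probability at least $1/4$.

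Fix a round $t$. Let $\hat v$ be the first sign vector, in some fixed order, for which $f_t$ is $\epsilon$-fair, and let it be arbitrary if there is none. This is an estimator. So with probability at least $1/4-1/16$, the density $f_t$ is fair for both $v$ and $\hat v$, and these differ on a set $I$ of size at least $m/8$.

On that event, fix the coordinates of $u$ outside $I$. Up to a positive factor and an additive constant, the two quality functions on the resulting slice are $-z_1\pm\phi(u_I)$, where $\phi(u_I)=2a\sum_{i\in I}v_iu_i$. The range of $\phi$ has length
$$4a|I|/\sqrt m\ \ge\ \gamma:=\tfrac14\min\{m/\sqrt T,\ 1\}.$$
Apply Lemma 8 to the conditional density on each slice and average. Since $\epsilon\le d\le2D$, the regret of $f_t$ is at least
$$c\min\{1,D\gamma/\epsilon\}\ge c'\min\{1,\ d^2/(\epsilon\sqrt T)\}.$$
Summing over $t$ bounds the regret averaged over $v$, and hence the regret for some $v$. ∎

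*Proof of Theorem 4(b).* Let $D=m=\lfloor(d+1)/3\rfloor\ge d/4$, and let
$$U=\{u\in\mathbb R^D:u_1\ge0,\ \|(u_2,\dots,u_D)\|\le1-u_1\}.$$
The pool in round $t$ is a copy of $\frac12(Q\times U)$. The variable $u_1$ occupies coordinate $i=1+(t\bmod m)$. The other $2D-1$ variables occupy fixed coordinates beyond the first $m$, and all remaining coordinates are zero.

Let $\beta^0$ equal $-1/2$ in the coordinate of $z_1$ and zero elsewhere. In Lemma 7, take
$$J=\frac{11\lceil T/m\rceil}{D^2},\qquad a=\frac{\min\{1/D,\ J^{-1/2}\}}{4\lambda}.$$
Then $\|\beta_v\|\le1$, and quality in round $t$ is $\frac14(-z_1+2av_iu_1)$. Call a density cautious if it is $\epsilon$-fair for both values of $v_i$. Condition 1 holds by definition.

Lemma 8 applies to cautious densities with $\gamma=2a$. Under the uniform law on $U$, the variable $u_1$ has density $D(1-u_1)^{D-1}$, so its second moment is at most $2/D^2$. Since $\epsilon\le1$ and $x_i=u_1/2$, a cautious density has $\mathbb E_fx_i^2\le e^3/(2D^2)\le11/D^2$. This verifies condition 2.

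The gap is again at least $z_1/4$, so condition 3 holds with $\rho=c\min\{1,Da/\epsilon\}$. Finally, $J\le22\max\{T/D,1\}/D^2$, which gives
$$\rho\ge\frac{c'}\lambda\min\Big\{1,\ \frac{D^{5/2}}{\epsilon\sqrt T}\Big\}.$$
Lemma 7 completes the proof. ∎

It remains to justify Remark 1. In both parts we applied Lemma 8 only to distributions that are fair for two parameters whose sets of optimal points are disjoint. Any additional point mass would have to lie in both sets, so there is none, and the proofs apply unchanged.
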